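\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathsf{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\prog}{prog}
\DeclareMathOperator{\Var}{Var}

\title{The Complexity of Reaching the Bias Floor with\\ Higher-Order Stochastic Derivatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the query complexity of finding $x$ with $\E\|\nabla F(x)\|\le B_1+\epsilon$ when the first $p\ge2$ derivatives of a smooth nonconvex function $F$ are available through stochastic oracles with biases $B_1,\dots,B_p$. When every bias is at most $B$, Shyam and Bullins (2026) proved a lower bound of $\Omega((\epsilon+B)^{-3})$ for zero-respecting algorithms, and matched it only for $B=O(\epsilon)$. We show that the complexity over all randomized algorithms is
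\[
\Theta\big(\min\{\epsilon^{-9/4}(\epsilon+B)^{-3/4},\ \epsilon^{-2}(\epsilon+B)^{-3/2}\}\big)\ \text{ for } p=2,
\qquad
\Theta\big(\epsilon^{-2}(\epsilon+B)^{-1}\big)\ \text{ for } p\ge3 .
\]
Thus, under bias, third derivatives give a polynomial gain over Hessians and further derivatives give none. If a constant multiple of $\epsilon+B$ is acceptable, the complexity is $\Theta((\epsilon+B)^{-3})$ for every $p\ge2$. These rates follow from one formula that allows a different bias at each order. It is tight, without logarithmic factors, for all biases when $p\le3$, and outside one explicit range of biases when $p\ge4$.
\end{abstract}

\section{Introduction}

Let $F:\R^d\to\R$ have Lipschitz derivatives of orders $1,\dots,p$ and satisfy $F(0)-\inf F\le\Delta$. We want a point at which $\nabla F$ is small, and we see $F$ only through noisy estimates of its derivatives. For unbiased estimates of bounded variance, the cost of reaching $\E\|\nabla F(x)\|\le\epsilon$ is known. It is $\Theta(\epsilon^{-4})$ for $p=1$ \cite{GL,ACD1} and $\Theta(\epsilon^{-3})$ for every $p\ge2$ \cite{ACD2}. Arjevani et al.\ \cite{ACD2} call this the \emph{elbow effect}: nothing is gained beyond the Hessian.

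Now suppose that the estimate of $\nabla^qF$ has a bias of norm at most $B_q$. No algorithm can then guarantee an expected gradient norm below $B_1$, so the natural goal is
\[
\E\|\nabla F(x)\|\le\delta,\qquad \delta=B_1+\epsilon .
\]
The analysis of biased SGD by Ajalloeian and Stich \cite{AS} achieves this with $O(\epsilon^{-2}\delta^{-2})$ gradient queries.

Shyam and Bullins \cite{SB} asked what biased derivatives of higher order can add. Write $B=\max_qB_q$. Their higher-order lower bound \cite[Theorem~2]{SB} says that zero-respecting algorithms need $\Omega((\epsilon+B)^{-3})$ queries to reach gradient norm $\epsilon+B$. They report upper bounds of $O(\epsilon^{-3})$, and of $O(\epsilon^{-2})$ for constant $B$, for the weaker target $O(\epsilon+B)$. They leave two questions open: the complexity when $B\gg\epsilon$, and the regimes in which higher derivatives help.

We answer both. The two targets turn out to have different complexities. Their lower bound is tight for the weaker one. For the target $\epsilon+B$ itself, with a common bias bound, it is too small by a factor of at least $(1+B/\epsilon)^2$, and the elbow moves from the second derivative to the third.

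\subsection{Our Main Contributions}

We regard $p$, the Lipschitz constants and the variance bounds as fixed, and track the dependence on $\Delta$, $\epsilon$ and all the biases. For $\delta\le1$ define
\[
\gamma=\sqrt{\epsilon\delta},\qquad \kappa=\delta/\epsilon,\qquad
A_q=\min\{1,B_q+\epsilon\}\quad(1\le q\le p),\qquad A_{p+1}=1,
\]
and
\begin{gather}
\beta=\min_{i\in\{1,2\},\ 3\le j\le p+1}A_i^{\frac{j-3}{j-i}}A_j^{\frac{3-i}{j-i}},\label{eq:beta}\\
\Lambda_2=\gamma+B_2\,\kappa^{1/4},\qquad \Lambda_3=\sqrt{\delta\beta},\qquad \Lambda=\min\{\Lambda_2,\Lambda_3\}.\label{eq:Lambda}
\end{gather}
The number $\beta$ is the accuracy with which the oracles of orders $i$ and $j$ determine the third derivative. Note that $A_1=\delta$, $\epsilon\le\beta\le1$ and $\gamma\le\Lambda\le\Lambda_3\le1$. Our main result (Corollary~\ref{cor:main}) is that, under the conditions of Theorem~\ref{thm:lower}, the minimax complexity is
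\[
\Theta\!\left(\frac{\Delta\,\Lambda}{\epsilon^2\delta^2}\right).
\]

\paragraph{Higher-Order Lower Bound.}
Theorem~\ref{thm:lower} gives the lower bound for all randomized algorithms. In the construction of \cite{SB}, the bias plays no part in concealing the hard instance. In ours it does, and the hard instance keeps a hidden gradient of norm $B_1$ at every point the algorithm can reach.

\paragraph{Hessian-Based Variance Reduction.}
Theorem~\ref{thm:second} attains the rate given by $\Lambda_2$. A direct analysis of Hessian-corrected momentum charges $B_2\kappa^{1/2}$ for the Hessian bias. We obtain the optimal $B_2\kappa^{1/4}$ by returning to the start of each epoch with a gradient estimate improved in hindsight.

\paragraph{Third-Order Gradient Transport.}
Theorem~\ref{thm:third} attains the rate given by $\Lambda_3$. It adds a third-derivative correction to implicit gradient transport. Both algorithms are dimension-free and use only tensor-vector products.

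\paragraph{An Elbow at Order Three.}
Corollary~\ref{cor:common} gives the rates for a common bias bound. For example, at $B=\sqrt\epsilon$ the complexity is $\Theta(\epsilon^{-21/8})$ for $p=2$ and $\Theta(\epsilon^{-5/2})$ for $p\ge3$. The earlier bounds for this target were $\Omega(\epsilon^{-3/2})$ and $O(\epsilon^{-3})$.

\subsection{Additional Related Works}

\paragraph{Lower Bound Techniques.}
We use the zero-chain method of Carmon et al.\ \cite{CDHS}, including their device of letting both signs of a coordinate activate the next one. The Bernoulli masking of new coordinates is due to Arjevani et al.\ \cite{ACD1,ACD2}. Random hidden directions are used against randomized algorithms in \cite{WS,CDHS,ACD1}. The new ingredients here are a chain with two length scales and a coordinate whose slope compensates for it.

\paragraph{Gradient Transport.}
Moving a gradient estimate with Hessian-vector products is due to \cite{ACD2}, and a momentum form appears in \cite{TC}. Implicit gradient transport was introduced in \cite{IGT} and analyzed for nonconvex problems in \cite{CM}. He \cite{He} used several extrapolation points to obtain $\widetilde O(\epsilon^{-3-1/p})$ from unbiased gradients. We keep the constant in front of $B_1$ equal to one through the polarization identity, as in \cite{AS}. The half step in Algorithm~\ref{alg:second} resembles Lookahead \cite{ZLHB}, though we apply it to the gradient estimate.

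\paragraph{Inexact Derivatives.}
Chayti and Karimireddy \cite{CK} use an auxiliary function with a similar Hessian, together with unbiased gradients. Their leading term is proportional to the Hessian error, as ours is when $\kappa=O(1)$. Adil et al.\ \cite{ABSZ} combine exact gradients with approximate Hessians. Inexact tensor methods for convex problems are studied in \cite{AKDGT}, and finite-difference implementations of tensor methods in \cite{DG}.

\subsection{Paper Organization}

Section~\ref{sec:setup} fixes the model. Section~\ref{sec:lower} states the lower bound. Section~\ref{sec:upper} gives the two algorithms and the resulting rates. Complete proofs of the three theorems are in Appendices~\ref{app:lower}--\ref{app:third}.

\medskip\noindent\textbf{Notation.}
We write $\|\cdot\|$ for the Euclidean norm of a vector and the multilinear operator norm of a tensor. For symmetric tensors this agrees with the norm used in \cite{SB}. For a random vector $Z$, $\Var Z=\E\|Z-\E Z\|^2$. The constants $c,C$ and those hidden in $O,\Theta,\lesssim,\asymp$ depend only on $p$, $L_{1:p}$ and $\sigma_{1:p}$. We write $\E_t$ for expectation given everything before step $t$.

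\section{Setup and Background}\label{sec:setup}

\subsection{Function Class}

Fix $p\ge2$ and $L_1,\dots,L_p>0$. The class $\mathcal F_p(\Delta,L_{1:p})$ consists of the $C^p$ functions $F:\R^d\to\R$, in any dimension $d$, such that $F(0)-\inf F\le\Delta$ and $\nabla^qF$ is $L_q$-Lipschitz for $1\le q\le p$.

\subsection{Oracles}

Fix $\sigma_1,\dots,\sigma_p>0$ and $B_1,\dots,B_p\ge0$. An oracle in $\mathcal O_p(F,\sigma_{1:p},B_{1:p})$ answers a query $x$, using fresh randomness, with symmetric tensors
\[
\tilde\nabla^qF(x)=\nabla^qF(x)+b_q(x)+\xi_q,\qquad
\|b_q(x)\|\le B_q,\quad \E\xi_q=0,\quad \E\|\xi_q\|^2\le\sigma_q^2
\]
for $1\le q\le p$. We call $\|b_q(x)\|$ the \emph{bias} and $(\E\|\xi_q\|^2)^{1/2}$ the \emph{noise}. This is the model of \cite{SB}. Their oracle also returns an estimate of $F(x)$, but no accuracy is required of it, so we omit it.

Let $\N(\epsilon)$ be the least $N$ such that some randomized algorithm, which knows the parameters and makes at most $N$ queries, returns $\hat x$ with $\E\|\nabla F(\hat x)\|\le B_1+\epsilon$ for every such function and oracle.

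The level $B_1$ cannot be lowered when $\Delta\ge B_1^2/(2L_1)$. Indeed, the functions $F_\pm(x)=\frac{L_1}2x^2\pm B_1x$ share an oracle, and $|F_+'(x)|+|F_-'(x)|\ge2B_1$ for all $x$.

\section{Lower Bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are constants $c,C,\delta_0>0$ with the following property. Suppose that $\delta\le\delta_0$ and $\Delta\Lambda\ge C\delta^2$. If $p\ge4$, suppose also that
\begin{equation}\label{eq:H}
B_1\le\epsilon\qquad\text{or}\qquad B_4,\dots,B_p\ge\epsilon .
\end{equation}
Then there is a distribution over functions $F\in\mathcal F_p(\Delta,L_{1:p})$ and oracles in $\mathcal O_p(F,\sigma_{1:p},B_{1:p})$ on which every randomized algorithm making at most $c\Delta\Lambda/\gamma^4$ queries returns a point $\hat x$ with
\[
\E\|\nabla F(\hat x)\|>B_1+\epsilon
\qquad\text{and}\qquad
\Pr\big(\|\nabla F(\hat x)\|>B_1+\epsilon\big)\ge\tfrac23 .
\]
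\end{theorem}

The condition on $\Delta$ says that the bound is at least a constant times $\epsilon^{-2}$. Condition \eqref{eq:H} holds whenever $B_1\le B_q$ for all $q$, and in particular for a common bias bound.

\begin{proof}[Proof Sketch]
The hard function is a chain that alternates short steep links $y_i$, of slope $a$, with long shallow links $x_i$, of slope about $\gamma$. One further coordinate $w$ is never revealed. The slope along $w$ is about $B_1$, and it drops when a steep link becomes active, so that the two slopes have joint norm just above $B_1$. The bias can then cancel the slope along $w$ and all but $O(\gamma^2/a)$ of the slope along $y_i$. Discovering $y_i$ therefore takes about $a^2/\gamma^4$ queries.

The steep links have a curvature $K$ that comes from an isotropic quadratic, which tells the algorithm nothing. Each pair of links lowers $F$ by about $a^2/K$, so the total cost is $\Delta K/\gamma^4$. The rest of the Hessian must be hidden by $B_2$. The slope along $w$ changes by $a^2/\delta$ over a distance $a/K$, which requires $K\lesssim B_2\delta/a$. Switching on a steep link over the length of a shallow one requires $K\lesssim B_2a/\gamma$. At $a=\sqrt{\gamma\delta}$ both give $K\asymp B_2\kappa^{1/4}$. The derivatives of order three and higher lead to $K\lesssim\Lambda_3$. Appendix~\ref{app:lower} has the full proof.
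\end{proof}

\section{Upper Bounds}\label{sec:upper}

Both algorithms maintain an estimate $m_t$ of $\nabla F(x_t)$ and move along $-\clip(m_t)$, where
\[
\clip(m)=m\min\{1,8\delta/\|m\|\},\qquad \clip(0)=0 .
\]
In both, $c>0$ is a sufficiently small constant.

\subsection{Hessian-Based Variance Reduction}

Let $\mathsf T(x,x')=\tilde\nabla^2F(x+\theta(x'-x))\,(x'-x)$, computed from a fresh query and a fresh uniform $\theta\in[0,1]$. This is an estimate of $\nabla F(x')-\nabla F(x)$.

\begin{algorithm}[ht]
\caption{Hessian-Corrected Momentum with Return}\label{alg:second}
\begin{algorithmic}[1]
\State $\tau=c/\Lambda_2$, \ $1/\alpha=\lceil1/(c\gamma^2)\rceil$, \ $n=\lceil\sqrt\kappa\,\rceil$, \ $M=n/\alpha$, \ $\eta=B_2\tau$, \ $\nu=2/(1+8\eta^2)$, \ $x_0=0$
\For{$I=\lceil24\Delta/(n\tau\gamma^2)\rceil$ epochs}
\State Let $m_0$ be the average of $1/\alpha$ gradient queries at $x_0$, and let $z_0=0$
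\For{$t=0,\dots,M-1$}\Comment{main run}
\State $x_{t+1}=x_t-\alpha\tau\clip(m_t)$, \quad $d_t=\tilde\nabla F(x_t)-m_t$
\State $z_{t+1}=z_t+\alpha d_t$, \quad $m_{t+1}=m_t+\alpha d_t+\mathsf T(x_t,x_{t+1})$
\EndFor
\State Draw $J$ uniformly from $\{1,\dots,M\}$, and set $x_0'=x_0$, $m_0'=m_0+z_J/2$
\For{$t=0,\dots,1/\alpha-1$}\Comment{side run}
\State $x'_{t+1}=x'_t-\alpha\tau\clip(m'_t)$, \quad $m'_{t+1}=m'_t+\mathsf T(x'_t,x'_{t+1})$
\EndFor
\State Draw a candidate, giving weight $1-t/M$ to $x_t$ ($t<M$) and weight $\nu$ to $x'_t$ ($t<1/\alpha$)
\State Start the next epoch at $x_J$ with probability $1/(1+\nu)$, and otherwise at $x'_{1/\alpha}$
\EndFor
\State \Return the candidate of a uniformly random epoch
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:second}
If $\delta\le1$ and $\Lambda_2\le1$, then Algorithm~\ref{alg:second} makes $O(\Delta\Lambda_2/\gamma^4+\epsilon^{-2})$ queries and returns $\hat x$ with $\E\|\nabla F(\hat x)\|\le B_1+\epsilon$.
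\end{theorem}

\begin{proof}[Proof Sketch]
The Hessian bias can align with the gradient bias and stall the main run. We show that, when it does, the accumulated corrections $z_J$ carry information about the gradient error at $x_0$. The estimate $m_0+z_J/2$ is then more accurate than any fresh minibatch is guaranteed to be, and the side run turns that accuracy into a decrease of $F$. The algorithm cannot tell which run made progress, so it chooses between them at random. Appendix~\ref{app:second} has the full proof.
\end{proof}

\subsection{Third-Order Gradient Transport}

Along a line, the gradient at an intermediate point is a convex combination of the gradients at the endpoints, minus an average of third derivatives. Algorithm~\ref{alg:third} estimates this average with Lemma~\ref{lem:Z}, which uses the pair of orders attaining the minimum in \eqref{eq:beta}.

\begin{algorithm}[ht]
\caption{Gradient Transport with Third-Order Correction, at precision $\epsilon$}\label{alg:third}
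\begin{algorithmic}[1]
\State $\tau=c/\Lambda_3$, \ $\Phi_*=2\Delta/\tau+(1+\sigma_1^2)\delta^2$, \ $W=2\Phi_*/\gamma^2$, \ $N=\lceil129W/(c\gamma^2)\rceil$
\State Let $x_0=0$, and let $m_0$ be the average of $\lceil\delta^{-2}\rceil$ gradient queries at $x_0$
\For{$t=0,\dots,N-1$}
\State $v_t=\clip(m_t)$
\State \textbf{if} $\epsilon\ge B_1$: \ $\alpha_t=c\gamma^2/129$
\State \textbf{else}: \ $\alpha_t=c\gamma^4/(\gamma^2+\|v_t\|^2)$, and with probability $\alpha_t/W$ \Return $x_t$
\State Draw $\theta_t$ from the triangular density on $[0,1]$ with mode $\alpha_t$
\State Get $Z_t$ from Lemma~\ref{lem:Z} with $x=x_t$, $u=-v_t/\|v_t\|$, $s=\theta_t\tau\|v_t\|$ \ ($Z_t=0$ if $v_t=0$)
\State $x_{t+1}=x_t-\alpha_t\tau v_t$
\State $m_{t+1}=(1-\alpha_t)m_t+\alpha_t\big(\tilde\nabla F(x_t-\tau v_t)-\tfrac{1-\alpha_t}{2}\tau^2\|v_t\|^2Z_t\big)$
\EndFor
\State \textbf{if} $\epsilon\ge B_1$: \Return a uniformly random point among $x_0,\dots,x_{N-1}$
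\State \textbf{else}: \Return the output of a fresh run of this algorithm at precision $2\epsilon$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:third}
If $\delta\le1/3$, then Algorithm~\ref{alg:third} makes $O(\Delta\Lambda_3/\gamma^4+\epsilon^{-2})$ queries and returns $\hat x$ with $\E\|\nabla F(\hat x)\|\le B_1+\epsilon$.
\end{theorem}

\begin{proof}[Proof Sketch]
The main gradient samples enter $m_t$ with convex weights, so their bias is not amplified. The correction has a bias that is quadratic in the step. Its product with $B_1$ is therefore absorbed by the descent term, which would fail for the linear bias of a Hessian correction. The noise of the correction grows with $\|v_t\|$, and we offset this by shrinking $\alpha_t$. The run may then exhaust its budget, but the potential argument leaves enough slack in that event to pay for an answer at precision $2\epsilon$. Appendix~\ref{app:third} has the full proof.
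\end{proof}

\subsection{Comparison of the Bounds}

If $\Lambda_2>1$ then $\Lambda=\Lambda_3$. Also $\epsilon^{-2}=\delta^2/\gamma^4$. The three theorems therefore give the following.

\begin{corollary}\label{cor:main}
For all biases with $\delta\le1/3$, we have $\N(\epsilon)=O(\Delta\Lambda/\gamma^4+\epsilon^{-2})$. Under the hypotheses of Theorem~\ref{thm:lower},
\[
\N(\epsilon)=\Theta\!\left(\frac{\Delta\Lambda}{\epsilon^2\delta^2}\right).
\]
\end{corollary}

\begin{corollary}\label{cor:common}
Let $B_1=\dots=B_p=B$ and $\Delta\ge1$, and let $\delta=\epsilon+B$ be smaller than a suitable constant. Then
\[
\N(\epsilon)\asymp
\begin{cases}
\Delta\min\{\epsilon^{-9/4}\delta^{-3/4},\ \epsilon^{-2}\delta^{-3/2}\},&p=2,\\[2pt]
\Delta\,\epsilon^{-2}\delta^{-1},&p\ge3.
\end{cases}
\]
\end{corollary}

\begin{proof}
Here $\Lambda_2\asymp\delta\kappa^{1/4}$, while $\beta=1$ for $p=2$ and $\beta=\delta$ for $p\ge3$. Since $\Lambda\gtrsim\delta$, the hypotheses of Theorem~\ref{thm:lower} hold.
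\end{proof}

The gain at $p=3$ cannot be obtained from extra smoothness alone. Take any $p\ge3$ and keep $B_1=B_2=B$, but let $B_3,\dots,B_p\ge1$. Then $\beta=\delta^{(p-2)/(p-1)}$, and the complexity exceeds $\Delta\epsilon^{-2}\delta^{-1}$ by a factor of order $\min\{\kappa^{1/4},\delta^{-1/(2p-2)}\}$.

\begin{corollary}\label{cor:far}
Let $B_1\le\epsilon$ and $\Delta\ge1$, and let $\epsilon$ be smaller than a suitable constant. For arbitrary $B_2,\dots,B_p$,
\[
\N(\epsilon)\asymp\frac{\Delta}{\epsilon^3}\,\min\Big\{\epsilon^{-1/p},\ \min_{2\le q\le p}\big(1+B_q/\epsilon\big)^{1/(q-1)}\Big\}.
\]
Consequently, for any biases with maximum $B$ and any $\epsilon>0$ with $\epsilon+B$ small, reaching expected gradient norm $2(\epsilon+B)$ takes $\Theta(\Delta(\epsilon+B)^{-3})$ queries.
\end{corollary}

\begin{proof}
We have $\delta\asymp\gamma\asymp\epsilon$, so $\Lambda\asymp\min\{A_2,\Lambda_3\}$. Put $r_q=(A_q/\epsilon)^{1/(q-1)}$. The pair $(1,j)$ in \eqref{eq:beta} contributes $\Theta(\epsilon r_j)$ to $\Lambda_3$. The pair $(2,j)$ contributes $\Theta(\epsilon)$ times a weighted geometric mean of $r_2$ and $r_j$. Hence $\Lambda\asymp\epsilon\min_{2\le q\le p+1}r_q$, which gives the formula. For the last claim, apply the formula at precision $2(\epsilon+B)-B_1$, which is at least $B$.
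\end{proof}

By Markov's inequality, the last upper bound also gives gradient norm $O(\epsilon+B)$ with probability $2/3$, which is the type of guarantee used in \cite{SB}. Table~\ref{tab} collects the rates.

\begin{table}[ht]
\centering
\begin{tabular}{ccccc}
\toprule
Target & Order & Earlier lower bound & Earlier upper bound & Tight rate\\
\midrule
$O(\epsilon+B)$ & $p\ge2$ & $\delta^{-3}$ \cite{SB} & $\epsilon^{-3}$ \cite{SB} & $\delta^{-3}$\\
$\epsilon+B$ & $p=2$ & $\delta^{-3}$ \cite{SB} & $\epsilon^{-2}\delta^{-2}$ \cite{AS} & $\min\{\epsilon^{-9/4}\delta^{-3/4},\epsilon^{-2}\delta^{-3/2}\}$\\
$\epsilon+B$ & $p\ge3$ & $\delta^{-3}$ \cite{SB} & $\epsilon^{-2}\delta^{-2}$ \cite{AS} & $\epsilon^{-2}\delta^{-1}$\\
\bottomrule
\end{tabular}
\caption{Orders of magnitude for a common bias bound $B$, with $\Delta=1$ and $\delta=\epsilon+B$.}\label{tab}
\end{table}

\section{Conclusion}

We have determined how the cost of approaching the bias floor depends on the bias of each derivative. The gradient bias alone sets the floor. Near it, the Hessian bias is magnified by $(\delta/\epsilon)^{1/4}$, and the derivatives of order three and higher act only through the accuracy $\beta$.

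Several questions remain. When $p\ge4$, $B_1>\epsilon$ and $B_j<\epsilon$ for some $j\ge4$, our upper bound holds but we have not shown that it is tight. We also do not settle the range $\Delta\Lambda\ll\delta^2$, which does not arise in Corollaries~\ref{cor:common} and~\ref{cor:far}. Unlike the lower bound of \cite{SB}, our bounds do not display their dependence on $L_{1:p}$ and $\sigma_{1:p}$. Finally, our algorithms reach $B_1+\epsilon$ in expectation, and we do not know the cost of reaching this exact level with constant probability when $\epsilon\ll B_1$.

\appendix

\section{Theorem \ref{thm:lower} Proof}\label{app:lower}

\subsection{Preliminaries}

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Fix a smooth odd function $\phi$ with $0\le\phi'\le1$ that is the identity on $[-2,2]$ and constant on $[3,\infty)$. Thus $|\phi(t)|\le\min\{|t|,3\}$. Put
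\[
D=\max\psi'\ge4,\qquad c_0=1/(4D),\qquad k_0=16D^2 .
\]

The construction has parameters $T\in\mathbb N$, $k\ge k_0$, $b\ge0$ and $\vartheta$. We require that either $\vartheta=0$, or $\vartheta=1-k^{-2}$ and $b\ge2k$. Let $E=1$ in the first case and $E=1+k^2/b$ in the second, so that $E\le k$. Define
\[
\chi(t)=\int_0^t\psi(|r|)\big(1-\psi(|r|/(4k))\big)\,dr .
\]
Then $|\chi|\le2k$ and $\chi'\ge0$. Moreover $\chi'(t)=1$ for $\frac12\le|t|\le k$, and $\chi'(t)=0$ for $|t|\le\frac14$ and for $|t|\ge2k$.

For $u=(x,y,w)\in\R^T\times\R^T\times\R$, let $\pi_1=1$ and $\pi_{i+1}=\psi(|x_i|/k)$ for $1\le i<T$. Define
\begin{align*}
g(x,y)&=\sum_{i=1}^T\Big[\tfrac k2\pi_i^2-k^2\pi_i\,\phi(y_i/k)-\psi(y_i)\phi(x_i)-\chi(x_i)\Big],
& f&=\tfrac k2\|y\|^2+g,\\
h(x,y)&=\sqrt{b^2-\vartheta^2k^2\,\phi\big(\|\nabla_yf\|^2/k^2\big)},
& G&=g+(h-b)\phi(w),\\
H(u)&=bw+G(u),
& \bar F&=\tfrac k2\big(\|y\|^2+w^2\big)+H .
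\end{align*}
If $\vartheta=0$ then $h=b$. Otherwise the radicand is at least $b^2/4$. So all these functions are smooth.

\begin{lemma}\label{lem:chain}
There is $\ell\ge1$, depending only on $p$, such that the following hold.
\begin{enumerate}
\item[(a)] $\|\nabla^qG\|\le\ell E$ for $2\le q\le p+1$.
\item[(b)] For fixed parameters, $G$, each of its derivatives, and $\ip{\nabla G(u)}u$ are bounded on $\R^{2T+1}$.
\item[(c)] For all $u$ and $\Gamma\in[0,1]$, we have $\frac k2(\|y\|^2+w^2)+bw+\Gamma G(u)\ge\bar F(0)-8kT-\frac{b^2}{2k}$.
\item[(d)] If $w=0$, then $\|\nabla\bar F(u)\|\ge b$. If also $x_T=0$, then $\|\nabla\bar F(u)\|^2\ge b^2+c_0^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The $i$th summand of $g$ involves only $x_{i-1},y_i,x_i$. Its derivatives of orders $2,\dots,p+2$ are bounded independently of $k$, because its first two terms are $k$ and $k^2$ times fixed smooth functions of $(x_{i-1}/k,y_i/k)$ with bounded derivatives. Each coordinate occurs in at most two summands. By Cauchy--Schwarz, $\|\nabla^qg\|$ is therefore bounded independently of $k$ and $T$ for $2\le q\le p+2$. This settles the case $\vartheta=0$.

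Otherwise, it follows that the map $V=\nabla_yf/k=y+\nabla_yg/k$ has bounded derivatives of orders $1,\dots,p+1$. With $\varrho=\vartheta^2k^2/b^2\le\frac14$,
\[
h-b=-b\varrho\,\Omega(V),\qquad
\Omega(V)=\frac{\phi(\|V\|^2)}{1+\sqrt{1-\varrho\,\phi(\|V\|^2)}} .
\]
The function $\Omega$ is a smooth function of $\|V\|^2$ and is constant for $\|V\|^2\ge3$. So its derivatives are bounded uniformly in $\varrho$ and $T$. By the chain and product rules, the derivatives of $(h-b)\phi(w)$ up to order $p+1$ are $O(b\varrho)=O(k^2/b)$.

(b) It suffices to show that $\partial_jG(u)=0$ whenever $|u_j|\ge3k$. This is immediate for $g$ and for the coordinate $w$. If $|x_i|\ge3k$, then $\partial_{x_i}\nabla_yf=0$, so $\partial_{x_i}h=0$. If $|y_i|\ge3k$, then $\|V\|\ge|y_i|\ge3k$, so $h$ is locally constant.

(c) Since $k^2\pi_i\phi(y_i/k)\le k\pi_i|y_i|$, we have $f\ge-T(2k+3)$. Also $|h-b|\le3k/2$. Hence $\frac k2\|y\|^2+G\ge-T(2k+3)-9k/2$. By taking a convex combination with $\frac k2\|y\|^2\ge0$, the same bound holds with $\Gamma G$ in place of $G$. Finally $\frac k2w^2+bw\ge-b^2/(2k)$ and $\bar F(0)=k/2$.

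(d) At $w=0$ we have $\nabla\bar F=(\nabla f,h)$. Using $\phi(t)\le t$ for $t\ge0$ and $1-\vartheta^2\ge k^{-2}$,
\[
\|\nabla\bar F\|^2\ge b^2+\|\nabla_xf\|^2+k^{-2}\|\nabla_yf\|^2 .
\]
Suppose the last two terms sum to less than $c_0^2$. We show that $x_T\ne0$. We have
\begin{align*}
k^{-1}\partial_{y_i}f&=y_i-\pi_i\phi'(y_i/k)-k^{-1}\psi'(y_i)\phi(x_i),\\
\partial_{x_i}f&=-\psi(y_i)\phi'(x_i)-\chi'(x_i)+k(\partial_{x_i}\pi_{i+1})\big(\pi_{i+1}-k\phi(y_{i+1}/k)\big),
\end{align*}
where the last term is absent for $i=T$. As $3D/k\le c_0$, the first line gives $|y_i-\pi_i\phi'(y_i/k)|\le2c_0$. So $|y_i|\le2$, and hence $k\phi(y_i/k)=y_i$ and $|y_i-\pi_i|\le2c_0$ for all $i$. The second line now gives
\[
\psi(y_i)\phi'(x_i)+\chi'(x_i)\le c_0+2Dc_0<1 .
\]
If $\pi_i=1$, then $y_i\ge\frac12$ and $\psi(y_i)=1$. Since $\phi'+\chi'\ge1$ on $[-k,k]$, this forces $|x_i|>k$, and so $\pi_{i+1}=1$ when $i<T$. Starting from $\pi_1=1$, we reach $|x_T|>k$.
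\end{proof}

We next define estimators of the derivatives of $H$. Call $(x_i,y_i)$ the $i$th \emph{block}, and let $\prog(u)$ be the index of the last nonzero block, or $0$ if there is none. Let $P_t$ be the coordinate projection onto the blocks of index at most $t$. It always sets $w$ to zero, and it acts on a tensor in every slot.

Let $\zeta\sim\mathrm{Bernoulli}(\rho)$ with $0<\rho\le1$. If $w\ne0$, put $\hat H_q(u,\zeta)=\nabla^qH(u)$ for all $q$. If $w=0$, let $t=\prog(u)$, let $\mathbf e$ be the unit vector of the coordinate $y_{t+1}$, and put
\[
\hat H_1(u,\zeta)=P_t\nabla H(u)-\frac\zeta\rho(1-\vartheta)k\pi_{t+1}\mathbf e .
\]
Terms with $\pi_{t+1}$ are zero if $t=T$. For $2\le q\le p$ and $w=0$ we use one of two types of estimator.
\begin{itemize}
\item Type I, used only with $\vartheta=0$: \ $\hat H_q=P_t\nabla^qH+\frac\zeta\rho(\nabla^qH-P_t\nabla^qH)$.
\item Type II: \ $\hat H_q=0$.
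\end{itemize}

\begin{lemma}\label{lem:est}
The estimator $\hat H_1$ has bias at most $b$ and noise at most $(1-\vartheta)k/\sqrt\rho$. For $q\ge2$, type I has no bias and noise at most $2\ell/\sqrt\rho$, while type II has bias at most $\ell E$ and no noise. If $w=0$, every $\hat H_q(u,\zeta)$ is supported on the blocks of index at most $\prog(u)+\zeta$.
\end{lemma}

\begin{proof}
We may assume $w=0$. Near $u$, the function $g$ depends only on the first $t$ blocks and on $y_{t+1}$. Also $\partial_{y_{t+1}}f(u)=\partial_{y_{t+1}}g(u)=-k\pi_{t+1}$. Hence
\[
\nabla H(u)=P_t\nabla H(u)-k\pi_{t+1}\mathbf e+h\,\mathbf e_w,
\]
where $\mathbf e_w$ is the unit vector of $w$. The squared bias of $\hat H_1$ is therefore $\vartheta^2k^2\pi_{t+1}^2+h^2$. This is at most $b^2$, because $\phi(\|\nabla_yf\|^2/k^2)\ge\phi(\pi_{t+1}^2)=\pi_{t+1}^2$. When $\vartheta=0$ we have $\nabla^qH=\nabla^qg$ for $q\ge2$, which gives the support claim for type I. The remaining claims follow from the definitions, Lemma~\ref{lem:chain}(a) and $\E(\zeta/\rho-1)^2\le1/\rho$.
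\end{proof}

\subsection{Randomized Algorithms}

\begin{lemma}\label{lem:lift}
Fix the parameters above, a type, and $\iota\in(0,1)$. There is a distribution over smooth functions $F$ and oracles with the following properties.
\begin{enumerate}
\item[(a)] $F(0)-\inf F\le8kT+\frac{b^2}{2k}$. Also $\|\nabla^2F\|\le3\ell k$, and $\|\nabla^qF\|\le2\ell E$ for $3\le q\le p+1$.
\item[(b)] The gradient oracle has bias at most $b$ and noise at most $2(1-\vartheta)k/\sqrt\rho$. For $q\ge2$, type I has no bias and noise at most $3\ell/\sqrt\rho$, while type II has bias at most $\ell E$ and noise at most $\iota$.
\item[(c)] The output $\hat z$ of any randomized algorithm making $N\le T/(4\rho)$ queries satisfies $\|\nabla F(\hat z)\|\ge b-\iota$ with probability at least $1-\iota$, and $\|\nabla F(\hat z)\|\ge\sqrt{b^2+c_0^2}-\iota$ with probability at least $\frac34-\iota$.
\end{enumerate}
\end{lemma}

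\begin{proof}
\emph{The function.} Replace each of the $2T+1$ coordinates $j$ by a copy of $\R^n$, and draw in each copy an independent uniform unit vector $v_j$. Let $U$ be the isometry $Uu=(u_jv_j)_j$, acting on tensors in every slot. For $z=(z_j)_j$ write $u=(x,y,w)=U^\top z$. Let $Q(z)$ be $\frac k2$ times the sum of $\|z_j\|^2$ over the coordinates $y_1,\dots,y_T,w$. For large $R$, set
\begin{gather*}
\mu=R^{-1/2},\qquad Q_\mu(z)=Q(z)+\tfrac\mu2\|z\|^2,\qquad
\Gamma(z)=1-\psi\big(\|z\|^2/(4R^2)\big),\\
F(z)=Q_\mu(z)+bw+\Gamma(z)G(u).
\end{gather*}
Then $\Gamma=1$ for $\|z\|\le R$, $\Gamma=0$ for $\|z\|\ge2R$, and $\|\nabla^q\Gamma\|=O(R^{-q})$. Below, $o(1)$ refers to $R\to\infty$, uniformly in $z$, $n$ and $U$. Let $\bar u$ be $u$ with all entries of absolute value at most $1/R$ set to zero. By Lemma~\ref{lem:chain}(b), for $1\le q\le p+1$,
\begin{equation}\label{eq:lift}
\nabla^qF(z)=\nabla^qQ_\mu(z)+\Gamma(z)\,U\nabla^qH(\bar u)+\mathbf 1_{q=1}(1-\Gamma(z))\,b\,U\mathbf e_w+o(1).
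\end{equation}
For large $R$, this and Lemma~\ref{lem:chain}(a),(c) give (a).

\emph{The oracle.} The provisional answer of order $q$ is
\begin{equation}\label{eq:answer}
\nabla^qQ_\mu(z)+\Gamma(z)\,U\hat H_q(\bar u,\zeta).
\end{equation}
By \eqref{eq:lift}, its bias exceeds the bound in Lemma~\ref{lem:est} by at most some $\varepsilon_R=o(1)$, which we take to be positive. For $q=1$ this uses $\Gamma b+(1-\Gamma)b=b$. So the mean error is the sum of a tensor that obeys the bound and a symmetric tensor $r_q(z)$ of norm at most $\varepsilon_R$. Independently of $\zeta$, with probability $\varepsilon_R$, the oracle subtracts $r_q(z)/\varepsilon_R$ from each answer. We call this a \emph{correction}. It removes $r_q$ from the bias and adds at most $\sqrt{\varepsilon_R}$ to the noise. This gives (b) for large $R$.

\emph{Progress.} Condition on the seed of the algorithm and on the coins $\zeta_1,\dots,\zeta_N$, and let $M_l=\zeta_1+\dots+\zeta_l$. Consider a simulated run in which the $l$th query $z^l$ is answered by \eqref{eq:answer} with $P_{M_{l-1}}\bar u$ in place of $\bar u$. Denote its output by $z^{N+1}$. By Lemma~\ref{lem:est} and induction, $z^l$ depends only on those $v_j$ that lie in blocks of index at most $M_{l-1}$. Every other $v_j$, including that of $w$, is independent of $z^l$. For such $j$, Chebyshev's inequality gives
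\[
\Pr\big(\|z^l\|\le2R,\ |\ip{v_j}{z^l_j}|>1/R\big)\le4R^4/n .
\]
Take $R$ large and then $n$ large. With probability at least $1-\iota$, none of these events occurs and no correction is made. In that case every $z^l$ has either $\Gamma(z^l)=0$ or $\bar u=P_{M_{l-1}}\bar u$, so the true and simulated runs coincide. In particular, either $\|\hat z\|>2R$, or the vector $\bar u$ of $\hat z$ has $w=0$ and $\prog(\bar u)\le M_N$. Moreover $\Pr(M_N\ge T)\le N\rho/T\le\frac14$.

\emph{The gradient at the output.} Let $F_0=F-\frac\mu2\|z\|^2$. Lemma~\ref{lem:chain}(b) and $kw^2+bw\ge-b^2/(4k)$ give $\ip{\nabla F_0(z)}z\ge-C'$, with $C'$ independent of $z$, $R$, $n$ and $U$. Therefore
\[
\|\nabla F(z)\|^2\ge\|\nabla F_0(z)\|^2+\mu^2\|z\|^2-o(1).
\]
For $\|z\|\ge R$, the right side is at least $R-o(1)$. For $\|z\|<R$ we have $U^\top\nabla F_0(z)=\nabla\bar F(u)$, so $\|\nabla F(z)\|\ge\|\nabla\bar F(\bar u)\|-o(1)$. Now (c) follows from Lemma~\ref{lem:chain}(d).
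\end{proof}

\subsection{Choice of Parameters}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Set $\lambda=4\gamma/c_0$ and $b=B_1/\lambda$. We use the function $F^*(z)=\lambda sF(z/s)$, where $F$ comes from Lemma~\ref{lem:lift} and $s>0$. This multiplies the derivative, bias and noise of order $q$ by $\lambda s^{1-q}$. In particular the gradient bias is at most $B_1$. Put
\[
K=\lambda k/s,\qquad T=\Big\lfloor\frac{\Delta}{16\lambda ks}\Big\rfloor,\qquad \rho=C_1(\lambda/k)^2 .
\]

We always take $k=k_0$ when $\vartheta=0$, so $(1-\vartheta)k\le k_0^2/k$. The gradient noise is then at most $2k_0^2/\sqrt{C_1}$, which is at most $\sigma_1$ for a large constant $C_1$. For small $\delta_0$ we have $\rho\le1$.

We shall choose $k$, $\vartheta$, $s$ and the type so that the Lipschitz conditions and the oracle conditions of orders $q\ge2$ hold, and so that
\begin{equation}\label{eq:goal}
K\asymp\Lambda,\qquad \lambda k\lesssim\delta .
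\end{equation}

First we check that this suffices. We have $\lambda ks=(\lambda k)^2/K\lesssim\delta^2/\Lambda$. So $\Delta\Lambda\ge C\delta^2$, with $C$ large, gives $T\ge\Delta/(32\lambda ks)$ and
\[
F^*(0)-\inf F^*\le\frac\Delta2+\frac{B_1^2}{2K}\le\Delta .
\]
The number of queries covered by Lemma~\ref{lem:lift}(c) is
\[
\frac T{4\rho}\ge\frac{\Delta K}{128C_1\lambda^4}\asymp\frac{\Delta\Lambda}{\gamma^4}.
\]
Finally, $\lambda\sqrt{b^2+c_0^2}=\sqrt{B_1^2+16\epsilon\delta}\ge B_1+4\epsilon$. As $\iota\to0$, the lower bound on $\E\|\nabla F^*(\hat z)\|$ from Lemma~\ref{lem:lift}(c) tends to at least $B_1+3\epsilon$. Both conclusions of the theorem follow for small $\iota$.

\emph{Case 1: $\Lambda\le2\gamma$.} Use type I with $\vartheta=0$, $k=k_0$ and $s=1$. Then \eqref{eq:goal} holds because $\Lambda\ge\gamma$. The Lipschitz constants are $O(\gamma)$, so they are small enough when $\delta_0$ is small. For $q\ge2$ there is no bias, and the noise is at most $3\ell k_0/\sqrt{C_1}\le\sigma_q$ when $C_1$ is large.

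\emph{Case 2: $\Lambda>2\gamma$.} Use type II. We first show that
\begin{equation}\label{eq:AB}
A_q\le2B_q\qquad(2\le q\le p).
\end{equation}
It is enough to show $B_q\ge\epsilon$. From $\Lambda_2>2\gamma$ we get $B_2>\gamma\kappa^{-1/4}\ge\epsilon$. From $\Lambda_3>2\gamma$ we get $\beta>4\epsilon$. Since $\beta\le A_3$, this handles $q=3$. For $q\ge4$, by \eqref{eq:H} we may assume $B_1\le\epsilon$. Then $A_1\le2\epsilon$, and $\beta\le\max\{A_1,A_q\}$ gives $A_q>4\epsilon$. This proves \eqref{eq:AB}.

Let $a=\min\{\delta,\ \delta A_2/\Lambda\}$. Since $\Lambda\le2B_2\kappa^{1/4}$ and $\Lambda\le1$, we have $\Lambda\le2A_2\kappa^{1/4}$. Hence
\[
\tfrac12\sqrt{\gamma\delta}\le a\le\delta .
\]
If $b<2k_0$, take $\vartheta=0$ and $k=k_0$. In this case $\delta\lesssim\gamma$, so $a\asymp\delta\asymp\gamma$. If $b\ge2k_0$, take $k=\max\{k_0,a/(4\lambda)\}$ and $\vartheta=1-k^{-2}$. In this case $B_1\ge\delta/2$, so $b\ge2k$ as required. In both cases
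\[
\lambda k\asymp a,\qquad \lambda E\lesssim\gamma+a^2/\delta\lesssim a^2/\delta .
\]

We claim that
\begin{equation}\label{eq:scales}
\frac{a^2}\delta\Big(\frac\Lambda a\Big)^{q-1}\le A_q\qquad(2\le q\le p+1).
\end{equation}
For $q=2$ this follows from the definition of $a$. For $q\ge3$, use $\Lambda^2\le\delta\beta$ to bound the left side by
\[
\beta\Big(\frac\Lambda a\Big)^{q-3}\le\beta\max\Big\{\sqrt{\beta/\delta},\ \beta/A_2\Big\}^{q-3}.
\]
The two alternatives are at most $A_q$ by the terms $(1,q)$ and $(2,q)$ of \eqref{eq:beta}, respectively.

Now let $s=C_2a/\Lambda$ with $C_2\ge1$. Then $K\asymp\Lambda/C_2$, and \eqref{eq:scales} gives $\lambda Es^{1-q}\lesssim A_q/C_2$, with implied constants independent of $C_2$. Take $C_2$ to be a large constant. The Lipschitz conditions then hold because $\Lambda\le1$ and $A_q\le1$. The bias conditions hold by \eqref{eq:AB}. The noise conditions for $q\ge2$ hold for small $\iota$. Since \eqref{eq:goal} also holds, the proof is complete.
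\end{proof}

\section{Theorem \ref{thm:second} Proof}\label{app:second}

Define
\[
X(x)=2\delta\big(\|\nabla F(x)\|-B_1\big)-\epsilon^2=2\delta\|\nabla F(x)\|-\delta^2-B_1^2 .
\]
If $\E X(\hat x)\le\gamma^2$, then $\E\|\nabla F(\hat x)\|\le B_1+\epsilon$. The following lemma is used for both algorithms.

\begin{lemma}\label{lem:descent}
Let $v=\clip(m)$, $e=m-\nabla F(x)$ and $x^+=x-\alpha\tau v$, where $\alpha,\tau>0$ and $\alpha\tau\le1/(4L_1)$. Then
\[
\tfrac2\tau\big(F(x^+)-F(x)\big)\le\alpha\big(\|e\|^2-B_1^2-X(x)-\tfrac14\|v\|^2\big).
\]
\end{lemma}

\begin{proof}
Write $g=\nabla F(x)$. By smoothness, the left side is at most $\alpha(-2\ip gv+\frac14\|v\|^2)$. So it suffices to show
\[
2\ip gv\ge2\delta\|g\|-\delta^2+\tfrac12\|v\|^2-\|e\|^2 .
\]
If $\|m\|\le8\delta$, then $2\ip gv=\|g\|^2+\|v\|^2-\|e\|^2$ and the claim follows. Otherwise $\|v\|=8\delta$, $2\ip gv\ge16\delta(\|m\|-\|e\|)$ and $\|g\|\le\|m\|+\|e\|$. The left side minus the right side is then at least
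\[
14\delta\|m\|+\big(\|e\|^2-18\delta\|e\|\big)-31\delta^2\ge(112-81-31)\delta^2=0 .\qedhere
\]
\end{proof}

The parameters of Algorithm~\ref{alg:second} satisfy
\begin{equation}\label{eq:params}
\alpha\le c\gamma^2,\qquad \alpha\tau\le c^2,\qquad \alpha\tau^2\le c^3,\qquad
\eta^2\le c^2\kappa^{-1/2},\qquad n\eta^2\le2c^2 .
\end{equation}
In particular Lemma~\ref{lem:descent} applies to every step.

Fix an epoch and condition on its starting point $x_0$. In the main run, write $v_t=\clip(m_t)$, $e_t=m_t-\nabla F(x_t)$ and
\[
\omega_t=\mathsf T(x_t,x_{t+1})-\big(\nabla F(x_{t+1})-\nabla F(x_t)\big),\qquad w_t=\sum_{s<t}\omega_s .
\]
Primes denote the same quantities in the side run. Then
\[
e_t=e_0+z_t+w_t,\qquad e_t'=\bar e+w_t',\qquad\text{where }\bar e=e_0+z_J/2 .
\]

By the fundamental theorem of calculus, and since $B_2\le\Lambda_2\le1$,
\[
\|\E_t\omega_t\|\le\eta\alpha\|v_t\|,\qquad \Var_t\omega_t\le C\alpha^2\tau^2\|v_t\|^2 .
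\]
Split $w_t$ into the sum of the conditional means and a martingale. For $t\le M$, Cauchy--Schwarz and \eqref{eq:params} give
\begin{equation}\label{eq:w}
\E\|w_t\|^2\le\big(2n\eta^2+2C\alpha\tau^2\big)\sum_{s<t}\alpha\,\E\|v_s\|^2\le\frac1{32}\sum_{s<t}\alpha\,\E\|v_s\|^2
\end{equation}
when $c$ is small. The same bounds hold in the side run.

\begin{lemma}\label{lem:runs}
For small $c$,
\begin{align}
\tfrac2\tau\E\big[F(x_J)-F(x_0)\big]&\le2B_1^2-2\E\|\bar e\|^2+(n+2)\alpha\sigma_1^2-\E\sum_{t<J}\alpha X(x_t),\label{eq:main}\\
\tfrac2\tau\E\big[F(x'_{1/\alpha})-F(x_0)\big]&\le(1+8\eta^2)\E\|\bar e\|^2-B_1^2-\E\sum_{t<1/\alpha}\alpha X(x_t').\label{eq:side}
\end{align}
\end{lemma}

\begin{proof}
\emph{Main run.} Let $\Psi_t=\frac2\tau F(x_t)+\|e_0+z_t\|^2+2\ip{w_t}{z_t}$. Expanding, and using $e_0+z_t=e_t-w_t$,
\[
\Psi_{t+1}-\Psi_t=\tfrac2\tau\big(F(x_{t+1})-F(x_t)\big)+2\alpha\ip{e_t}{d_t}+\alpha^2\|d_t\|^2+2\ip{\omega_t}{z_{t+1}} .
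\]
With $b=b_1(x_t)$, we have $\E_td_t=b-e_t$ and $2\ip{e_t}{b-e_t}=\|b\|^2-\|e_t\|^2-\|b-e_t\|^2$. Since $\alpha\le1$,
\[
\E_t\big[2\alpha\ip{e_t}{d_t}+\alpha^2\|d_t\|^2\big]\le\alpha\big(B_1^2-\|e_t\|^2\big)+\alpha^2\sigma_1^2 .
\]
Given the past, $\omega_t$ and $z_{t+1}$ come from independent queries. Hence
\[
2\E_t\ip{\omega_t}{z_{t+1}}\le2\eta\alpha\|v_t\|\,\E_t\|z_{t+1}\|\le\tfrac\alpha8\|v_t\|^2+8\alpha\eta^2\E_t\|z_{t+1}\|^2 .
\]
Together with Lemma~\ref{lem:descent}, these bounds give
\[
\E_t\Psi_{t+1}-\Psi_t\le-\alpha X(x_t)-\tfrac\alpha8\|v_t\|^2+\alpha^2\sigma_1^2+8\alpha\eta^2\E_t\|z_{t+1}\|^2 .
\]

Sum over $t<J$, recalling that $J$ is independent of the run, and put $V=\E\sum_{t<J}\alpha\|v_t\|^2$. Since $J$ is uniform,
\[
8\eta^2\,\E\sum_{t<J}\alpha\|z_{t+1}\|^2\le8\eta^2\alpha\sum_{j=1}^M\E\|z_j\|^2=8n\eta^2\,\E\|z_J\|^2\le\tfrac14\E\|z_J\|^2 .
\]
By \eqref{eq:w},
\[
-2\E\ip{w_J}{z_J}\le4\E\|w_J\|^2+\tfrac14\E\|z_J\|^2\le\tfrac18V+\tfrac14\E\|z_J\|^2 .
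\]
The terms in $V$ cancel, and we obtain
\[
\E\Big[\tfrac2\tau\big(F(x_J)-F(x_0)\big)+\|e_0+z_J\|^2-\|e_0\|^2-\tfrac12\|z_J\|^2\Big]\le n\alpha\sigma_1^2-\E\sum_{t<J}\alpha X(x_t).
\]
The last three terms in the bracket equal $2\|\bar e\|^2-2\|e_0\|^2$. Since $\E\|e_0\|^2\le B_1^2+\alpha\sigma_1^2$, this proves \eqref{eq:main}.

\emph{Side run.} Let $V'=\E\sum_{t<1/\alpha}\alpha\|v_t'\|^2$. The vector $\bar e$ is determined before the side run starts. So for $t\le1/\alpha$,
\[
2\E\ip{\bar e}{w_t'}\le2\eta\sum_{s<t}\alpha\,\E\big[\|\bar e\|\,\|v_s'\|\big]\le8\eta^2\E\|\bar e\|^2+\tfrac18V' .
\]
With \eqref{eq:w}, this gives $\E\|e_t'\|^2\le(1+8\eta^2)\E\|\bar e\|^2+\frac14V'$. Summing Lemma~\ref{lem:descent} over the $1/\alpha$ steps proves \eqref{eq:side}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:second}]
Add $\nu$ times \eqref{eq:side} to \eqref{eq:main}. The terms in $\E\|\bar e\|^2$ cancel, and $2-\nu\le16\eta^2$. Let $\tilde x$ be the candidate of the epoch and $x_0^+$ the next starting point. Since $\Pr(J>t)=1-t/M$, the result reads
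\[
S\,\E X(\tilde x)\le\frac{2(1+\nu)}\tau\,\E\big[F(x_0)-F(x_0^+)\big]+(n+2)\alpha\sigma_1^2+16\eta^2B_1^2,
\]
where $S=\alpha(M+1)/2+\nu\ge n/2$. Average over the $I$ epochs. The function values telescope, and \eqref{eq:params} together with $\delta^2/\kappa=\gamma^2$ gives
\[
\E X(\hat x)\le\frac{12\Delta}{n\tau I}+6c\sigma_1^2\gamma^2+32c^2\gamma^2\le\gamma^2
\]
for small $c$. The number of queries is
\[
O(In/\alpha)=O\big(\Delta\Lambda_2/\gamma^4+\sqrt\kappa/\gamma^2\big),
\]
and $\sqrt\kappa/\gamma^2\le\kappa/\gamma^2=\epsilon^{-2}$.
\end{proof}

\section{Theorem \ref{thm:third} Proof}\label{app:third}

\begin{lemma}\label{lem:Z}
Let $\delta\le1$, $x\in\R^d$, $\|u\|=1$ and $\varphi(t)=\nabla F(x+tu)$. Let $s$ be a real random variable with a density. Using at most $2p$ queries, one can compute a vector $Z$ with
\[
\|\E Z-\E\varphi''(s)\|\le C\beta,\qquad \E\|Z\|^2\le C\beta^2/\epsilon^2 .
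\]
\end{lemma}

\begin{proof}
For $2\le q\le p+1$, the function $\varphi^{(q-2)}$ is $L_{q-1}$-Lipschitz. So $\varphi^{(q-1)}$ exists almost everywhere and has norm at most $L_{q-1}$. Define
\[
D_q(t)=\tilde\nabla^qF(x+tu)[u,\dots,u,\cdot\,]\quad\text{if $q=1$ or $A_q<1$},\qquad D_q(t)=0\quad\text{otherwise}.
\]
For almost every $t$, this estimates $\varphi^{(q-1)}(t)$ with bias at most $CA_q$ and mean squared error at most $C$.

Let $(i,j)$ attain the minimum in \eqref{eq:beta}. If $j=3$, then $\beta=A_3\ge\epsilon$ and $Z=D_3(s)$ works.

Otherwise put $a=3-i$ and $k=j-i>a$. Choose weights $\nu_0,\dots,\nu_{k-1}$, depending only on $a$ and $k$, such that $\sum_l\nu_lP(l)=P^{(a)}(0)$ for all polynomials $P$ of degree less than $k$. Let $\theta$ have density $k(1-\theta)^{k-1}$ on $[0,1]$. Taylor's formula with integral remainder, applied to $\varphi^{(i-1)}$, gives for every $r>0$
\[
\varphi''(s)=r^{-a}\sum_{l=0}^{k-1}\nu_l\Big[\varphi^{(i-1)}(s+lr)-\frac{(lr)^k}{k!}\,\E_\theta\,\varphi^{(j-1)}(s+lr\theta)\Big].
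\]
Obtain $Z$ from the right side by sampling $\theta$ and substituting $D_i$ and $D_j$. Then
\[
\|\E Z-\E\varphi''(s)\|\le C\big(A_ir^{-a}+A_jr^{k-a}\big),\qquad
(\E\|Z\|^2)^{1/2}\le L_2+C\big(r^{-a}+r^{k-a}\big).
\]
For $r=(A_i/A_j)^{1/k}$ we have $A_ir^{-a}=A_jr^{k-a}=\beta$. Both claims follow, since $A_i$, $A_j$ and $\beta$ are at least $\epsilon$.
\end{proof}

In Algorithm~\ref{alg:third}, define the iterates for all $t\le N$, whether or not the algorithm has returned. Put
\[
e_t=m_t-\nabla F(x_t),\qquad
\Phi_t=\tfrac2\tau\big(F(x_t)-\inf F\big)+\|e_t\|^2,\qquad
Y(x)=\|\nabla F(x)\|-B_1 .
\]
Then $\Phi_t\ge0$ and $\E\Phi_0\le\Phi_*$.

\begin{lemma}\label{lem:step}
For small $c$,
\[
\E_t\Phi_{t+1}\le\Phi_t-2\delta\alpha_t\big(Y(x_t)-\tfrac9{16}\epsilon\big)-\tfrac1{16}\alpha_t\big(\gamma^2+\|v_t\|^2\big).
\]
\end{lemma}

\begin{proof}
Write $\alpha=\alpha_t$ and $v=v_t$. In both branches of the algorithm,
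\begin{equation}\label{eq:alpha}
\alpha\le c\gamma^4/(\gamma^2+\|v\|^2),
\end{equation}
because $\epsilon\ge B_1$ implies $\|v\|^2\le64\delta^2\le128\gamma^2$. In particular $\alpha\tau\le c^2\gamma^2/\Lambda_3\le c^2$, so Lemma~\ref{lem:descent} applies.

Let $\varrho=\tau\|v\|$, and let $\varphi$ be as in Lemma~\ref{lem:Z}. The remainder formula for linear interpolation is
\[
\varphi(\alpha\varrho)=(1-\alpha)\varphi(0)+\alpha\varphi(\varrho)-\tfrac12\alpha(1-\alpha)\varrho^2\,\E_t\varphi''(\theta_t\varrho).
\]
Subtracting it from the update of $m_t$ gives $e_{t+1}=(1-\alpha)e_t+\alpha r_t$, where
\[
r_t=\big(\tilde\nabla F-\nabla F\big)(x_t-\tau v)-\tfrac{1-\alpha}2\varrho^2\big(Z_t-\E_t\varphi''(\theta_t\varrho)\big).
\]
The second term is absent if $v=0$.

We have $\beta\varrho^2=c^2\|v\|^2/\delta$, $B_1\le\delta$ and $\|v\|\le8\delta$. So Lemma~\ref{lem:Z} gives, for small $c$,
\begin{align*}
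\|\E_tr_t\|^2&\le\big(B_1+Cc^2\|v\|^2/\delta\big)^2\le B_1^2+\tfrac18\|v\|^2,\\
\Var_tr_t&\le C\big(1+\|v\|^4/\gamma^4\big)\le C\big(\gamma^2+\|v\|^2\big)^2/\gamma^4 .
\end{align*}
By convexity of $\|\cdot\|^2$ and \eqref{eq:alpha}, for small $c$,
\[
\E_t\|e_{t+1}\|^2\le(1-\alpha)\|e_t\|^2+\alpha\big(B_1^2+\tfrac18\|v\|^2\big)+\tfrac\alpha{16}\big(\gamma^2+\|v\|^2\big).
\]
Adding Lemma~\ref{lem:descent} yields
\[
\E_t\Phi_{t+1}\le\Phi_t-\alpha\big(X(x_t)-\tfrac18\gamma^2\big)-\tfrac\alpha{16}\big(\gamma^2+\|v\|^2\big).
\]
Finally, $X-\frac18\gamma^2\ge2\delta(Y-\frac9{16}\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:third}]
The algorithm uses the precisions $\epsilon,2\epsilon,4\epsilon,\dots$, up to the first one that is at least $B_1$. At each of them the value of $\delta$ is at most three times the original one, and so at most $1$. We prove $\E Y(\hat x)\le\epsilon$ by induction, starting from the last precision. Note that $\Phi_*/(2\delta W)=\epsilon/4$.

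If $\epsilon\ge B_1$, then $\alpha_t$ is a constant $\alpha$ with $\alpha N\ge W$. Summing Lemma~\ref{lem:step} gives $\E Y(\hat x)\le\frac9{16}\epsilon+\frac14\epsilon\le\epsilon$.

If $\epsilon<B_1$, then the last term in Lemma~\ref{lem:step} equals $-c\gamma^4/16$. Let $\mathcal S$ be the event that the algorithm returns inside the loop, and let $I_t$ be the indicator that it has not returned before step $t$. Multiply Lemma~\ref{lem:step} by $I_t$, use $I_{t+1}\Phi_{t+1}\le I_t\Phi_{t+1}$, and sum over $t<N$. The algorithm returns at step $t$ with conditional probability $I_t\alpha_t/W$, so
\[
2\delta W\,\E\big[\mathbf 1_{\mathcal S}\big(Y(\hat x)-\tfrac9{16}\epsilon\big)\big]+\frac{c\gamma^4N}{16}\Pr(\mathcal S^c)\le\Phi_* .
\]
Since $N\ge64W/(c\gamma^2)$, dividing by $2\delta W$ gives
\[
\E\big[\mathbf 1_{\mathcal S}Y(\hat x)\big]+2\epsilon\Pr(\mathcal S^c)\le\tfrac9{16}\epsilon+\tfrac14\epsilon .
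\]
By induction, the fresh run made on $\mathcal S^c$ has $\E Y\le2\epsilon$. Hence the left side is at least $\E Y(\hat x)$, which completes the induction.

The run at precision $\epsilon$, without its recursive call, makes
\[
O\big(\Phi_*/\gamma^4+\delta^{-2}\big)=O\big(\Delta\beta^{1/2}\epsilon^{-2}\delta^{-3/2}+\epsilon^{-2}\big)
\]
queries. Doubling $\epsilon$ at most doubles $\beta$ and does not decrease $\delta$. So the expression on the right shrinks by a factor of at least $2^{3/2}$ at each recursive call. The total is $O(\Delta\Lambda_3/\gamma^4+\epsilon^{-2})$.
\end{proof}

\end{document}
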